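# Certified Robustness of Community Detection with Explicit Communities via Correlated Randomized Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

An attacker can change the output of a community detection algorithm by editing a few edges. Jia, Wang, Cao and Gong defended against such attacks with randomized smoothing. They proved that a majority vote on whether a given set of nodes shares a community survives up to $L$ edits. However, the votes for different sets can contradict one another, and they left open how to obtain communities. In this work, we construct certified communities and determine what they cost. Specifically, from any base algorithm we build a method that makes $s^2$ calls to it and places each node in at most $s$ communities. For every set whose vote is sufficiently confident, it certifies $(1-O(\ln s/\sqrt s))L$ edits with high probability over a seed that the attacker may see. For disjoint communities, we certify the full $L$ against merging attacks and $(2\beta-1-o(1))L$ against splitting attacks, where $1-\beta$ is the noise rate. Moreover, both results are asymptotically tight on large graphs: no method that outputs partitions beats the factor $2\beta-1$, and exceeding $L$ by a constant factor forces exponentially many communities per node. These two constructions take exponential time. A polynomial-time variant certifies $(1-o(1))L$ with overlap logarithmic in the graph size.

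## 1 Introduction

Community detection groups the nodes of a graph, and its users need the groups themselves. These groups are fragile. With a few edge edits, a *splitting attack* separates nodes that belong together, and a *merging attack* joins nodes that do not.

Jia, Wang, Cao and Gong [1] gave the first certified defense. For a set $\Gamma$ of victim nodes, they run a base algorithm on noisy copies of the graph and vote on whether $\Gamma$ lies in one community. Their main theorem says that the vote withstands $L$ edits, where $L$ grows with the probability of the winning answer.

However, that theorem certifies one bit per victim set. The votes may join $u$ with $v$ and $v$ with $w$ while separating $u$ from $w$. In fact, realizing even the highly confident votes can force one node into linearly many communities (Proposition 1). The discussion section of [1] asks how communities can be derived from the smoothed method. To our knowledge, this question has remained open.

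In this work, we strengthen the conclusion of that theorem from a bit to a community structure, keeping its hypothesis and its noise. The structure is computed without knowing the victim set. Our approach is to correlate the noise across input graphs through a public seed. Each graph still receives the usual noise, but all the graphs that an attacker can reach share a short list of noisy copies.

The difficulty is that an attacker who sees the seed can choose the worst copy on the list. We show that a constant amount of overlap removes almost all of this advantage. The proof divides the noise into two stages and uses a hypercontractive inequality between them. We also show that, without overlap, the advantage cannot be removed.

Our contributions are the following:

- We construct communities of constant overlap, from a constant number of calls to the base algorithm, whose certified size is an arbitrarily large fraction of $L$.
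- We construct disjoint communities with certified size $L$ against merging and $(2\beta-1-o(1))L$ against splitting.
- We prove matching limits for all methods, whether or not they use smoothing.

## 2 Background

### 2.1 Community Detection

A graph on a set $V$ of $m\ge3$ nodes is a vector $x\in\{0,1\}^n$, where $n=\binom m2$. The base algorithm $\mathcal A$ is an arbitrary map from graphs to partitions of $V$. If it uses random coins, we fix them.

A *community structure* $\mathcal C$ is a family of sets whose union is $V$. Its *overlap* is the largest number of sets containing one node, so partitions have overlap 1. We write $\mathcal C[\Gamma]=1$ if some community contains $\Gamma$, and $\mathcal C[\Gamma]=0$ otherwise. The common refinement $\bigwedge_jP_j$ of several partitions keeps $\Gamma$ together exactly when every $P_j$ does. The refinement of no partitions is $\{V\}$.

### 2.2 Attacks to Community Detection

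An attacker replaces $x$ by $x\oplus\delta$, making $\|\delta\|_0$ edits. A splitting attack tries to change $\mathcal C[\Gamma]$ from 1 to 0. A merging attack tries the reverse.

### 2.3 Randomized Smoothing

Fix $\beta\in(1/2,1)$. Constants in $O(\cdot)$ depend only on $\beta$. Put

$$q=1-\beta,\qquad \theta=\ln(\beta/q),\qquad \kappa=(2\beta-1)\theta .$$

The noise $\epsilon$ has independent Bernoulli$(q)$ entries, and $\mu_x$ is the law of $x\oplus\epsilon$. Let $f_\Gamma(z)=\mathcal A(z)[\Gamma]$. The smoothed function $g_\Gamma(x)$ is 1 if $\Pr(f_\Gamma(x\oplus\epsilon)=1)>1/2$, and 0 otherwise. The hypothesis of [1], which is also ours, is

$$\Pr\big(f_\Gamma(x\oplus\epsilon)=y\big)\ \ge\ \underline p\ >\ 1/2. \tag{1}$$

We take $\underline p<1$ and write $a=1-\underline p$ and $h=\ln(1/a)$.

Let $X\sim\mathrm{Bernoulli}(q)^l$ and $Y\sim\mathrm{Bernoulli}(\beta)^l$. Define $\Phi_l(a)$ as the maximum of $\mathbb E\psi(Y)$ over all $\psi:\{0,1\}^l\to[0,1]$ with $\mathbb E\psi(X)\le a$. It is nondecreasing in $l$. Averaging over the entries outside $\delta$ shows that (1) implies

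$$\Pr\big(f_\Gamma(x\oplus\delta\oplus\epsilon)\ne y\big)\le\Phi_l(a)\qquad\text{for }\|\delta\|_0\le l. \tag{2}$$

The main theorem of [1] evaluates this bound by the Neyman–Pearson lemma. It concludes that $g_\Gamma(x\oplus\delta)=y$ whenever $\|\delta\|_0\le L$, where

$$L=\max\{l:\Phi_l(a)<1/2\}=h/\kappa+O(\sqrt h).$$

The last estimate is proved in Lemma 1.

## 3 Certified Robustness

### 3.1 Correlated Randomized Smoothing

We first show that no single structure of small overlap can respect all confident votes, even without an attack.

**Proposition 1.** *For all large $m$ and every $x$, there is a base algorithm with the following property. If $\mathcal C[\Gamma]=y$ for every pair $(\Gamma,y)$ satisfying (1), then $\mathcal C$ has overlap greater than $am/2$.*

*Proof.* See Appendix E. ∎

We must therefore let each victim set fail with a small probability. A *seeded method* draws a seed once and then maps every graph $x$ deterministically to a community structure $G(x)$. It *certifies size $l$ against splitting with confidence $1-\alpha$* if, for all $x$ and $\Gamma$ satisfying (1) with $y=1$,

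$$\Pr_{\text{seed}}\big(\exists\,\delta:\ \|\delta\|_0\le l,\ \ G(x\oplus\delta)[\Gamma]\ne y\big)\le\alpha. \tag{3}$$

The definition for merging uses $y=0$. The clean graph and the victim set are fixed before the seed is drawn. The perturbation may depend on the seed.

**Overlapping communities:** Let $s\ge4$ be an integer, and set

$$q_1=\frac{\beta q}{s^2}\,e^{-\kappa\sqrt s-\theta^2},\qquad q_2=\frac{q-q_1}{1-2q_1}.$$

Flipping a bit with probability $q_1$, and then with probability $q_2$, flips it with probability $q$. Let $\nu_x$ be the law of $x$ after the first stage is applied to every entry.

The seed consists of independent $\mathrm{Exp}(1)$ variables $E_w$ for $w\in\{0,1\}^n$, and independent vectors $\xi_{ij}\sim\mathrm{Bernoulli}(q_2)^n$ for $1\le i,j\le s$. Define

$$c(x)=\arg\min_w\frac{E_w}{\nu_x(w)},\qquad G_s(x)=\bigcup_{i=1}^s\ \bigwedge_{j=1}^s\mathcal A\big(c(x)\oplus\xi_{ij}\big).$$

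Thus the communities are the blocks of $s$ partitions. The *codeword* $c(x)$ has law $\nu_x$, so each graph given to $\mathcal A$ has law exactly $\mu_x$.

**Disjoint communities:** For $\tau>0$, use the same exponential variables and define

$$P_\tau(x)=\bigwedge_{z:\ E_z\le\tau\mu_x(z)}\mathcal A(z).$$

### 3.2 Deriving Certified Perturbation Size

We give one theorem for each construction.

**Theorem 1 (Certified Perturbation Size of Overlapping Communities).** *The method $G_s$ has overlap at most $s$ and calls $\mathcal A$ at most $s^2$ times. With confidence $1-\alpha$, it certifies against both attacks every size $l$ such that*

$$l\left(\kappa+\frac{\theta^2+\ln\big(s^2/(\beta q)\big)}{\sqrt s}\right)\ \le\ h-\sqrt s\,\ln s-\frac1{\sqrt s}\ln\frac{1+l\ln(n+1)}{\alpha}. \tag{4}$$

*In particular, if $h\ge s+\ln\frac{\ln(n+1)}\alpha$, it certifies size*

$$\Big(1-O\Big(\frac{\ln s}{\sqrt s}\Big)\Big)L .$$

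*Proof.* See Appendix B. ∎

**Theorem 2 (Certified Perturbation Size of Disjoint Communities).** *Let $\tau=2\ln\big((n+1)^L/\alpha\big)$. The method $P_\tau$ outputs a partition and calls $\mathcal A$ at most $\tau$ times in expectation. With confidence $1-\alpha$, it certifies size $L$ against merging, and every size*

$$l\le\frac{h-\ln(\tau/\alpha)}{\theta}$$

*against splitting. This bound is $(2\beta-1-o(1))L$ when $h\to\infty$ and $\ln\frac{\ln(n+1)}{\alpha}=o(h)$.*

*Proof.* See Appendix C. ∎

The next theorem shows that neither leading constant can be improved. It covers methods that have unlimited time and a full description of $\mathcal A$.

**Theorem 3 (Tightness of the Certified Perturbation Sizes).** *For every $\eta>0$ there is $C=C(\beta,\eta)$ such that, whenever $C\le h\le(\ln m)/C$, some base algorithm has the following property. Suppose a seeded method certifies, with confidence $3/4$, size $0$ against merging and size $l$ against splitting.*

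*(a) If the method outputs partitions, then $l<(1+\eta)h/\theta$.*

*(b) If its overlap is always at most $e^{h/C}$, then $l<(1+\eta)h/\kappa$.*

*Proof.* See Appendix D. ∎

We draw three consequences.

- Fix $\alpha\le1/4$ and let $\ln\ln m\ll h\ll\ln m$. The best size that can be certified against both attacks is $(2\beta-1+o(1))L$ for partitions. It is $(1+o(1))L$ for any overlap bound that tends to infinity and is $e^{o(L)}$.
- The method $G_s$ does not depend on $\Gamma$, $\underline p$, $l$ or $\alpha$. A fixed fraction of $L$ needs only constantly many calls. If $h\ge8$ and $h\ge2\ln\frac{\ln(n+1)}\alpha$, then $s=\lfloor h/2\rfloor$ gives size $L-O(\sqrt h\ln h)$.
- By linearity of expectation, the guarantee extends to any collection of victim sets satisfying (1). The expected fraction that can be attacked is at most $\alpha$, even if each set is attacked by a different perturbation.

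For a victim set named in advance, as in [1], nothing needs to be lost. The following modification contains the main theorem of [1] exactly.

**Proposition 2.** *Fix $\Gamma_0$ with $|\Gamma_0|\ge2$. Any seeded method $G$ can be modified so that $G(x)[\Gamma_0]=g_{\Gamma_0}(x)$ for every graph and every seed. All its certificates of size at most $L$ remain valid, and its overlap grows by a factor of at most $|\Gamma_0|$.*

*Proof.* See Appendix E. ∎

### 3.3 Computing Certified Communities

**Estimating $y$ and $\underline p$:** Our hypothesis is that of [1], so its Monte Carlo estimate applies without change. We use samples independent of the seed, and add the error probability of the estimate to $\alpha$.

**A polynomial-time method:** Finding $c(x)$ requires no call to $\mathcal A$, but it is a search over $2^n$ graphs. If logarithmic overlap is acceptable, the search can be omitted.

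> **Algorithm 1: Detect**
>
> **Input:** $\mathcal A$, $x$, $\beta$, $L$, $\alpha$.
>
> 1. Set $s=\lceil\log_2((n+1)^L/\alpha)\rceil$.
> 2. Read independent copies $\epsilon_{ij}$ of $\epsilon$ from the seed, for $i\le s$ and $j\le2s$.
> 3. Return the blocks of the partitions $\bigwedge_{j\le2s}\mathcal A(x\oplus\epsilon_{ij})$, for $i=1,\dots,s$.

**Proposition 3.** *Algorithm 1 has overlap at most $s$, makes $2s^2$ calls, and otherwise runs in time polynomial in $n$ and $s$. With confidence $1-\alpha$, it certifies size $L$ against merging and size $L-O\big(\sqrt{h\ln(4s)}+\ln(4s)\big)$ against splitting.*

*Proof.* See Appendix E. ∎

## 4 Evaluation

Our evaluation is analytical. The table takes $\alpha$ and $s$ fixed and $\ln\ln m\ll h\ll\ln m$. Its first row gives the worst-case overlap needed to realize the votes of [1] as communities.

| Method | Overlap | Splitting | Merging | Calls to $\mathcal A$ |
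|---|---|---|---|---|
| Votes of [1] | $>am/2$ | $L$ | $L$ | $2^n$ if exact |
| Theorem 1 | $s$ | $(1-O(\frac{\ln s}{\sqrt s}))L$ | $(1-O(\frac{\ln s}{\sqrt s}))L$ | $s^2$ |
| Proposition 3 | $O(L\ln n)$ | $(1-o(1))L$ | $L$ | $O(L^2\ln^2n)$ |
| Theorem 2 | $1$ | $(2\beta-1-o(1))L$ | $L$ | $O(L\ln n)$ expected |

At the default $\beta=0.7$ of [1], the best partition method asymptotically retains 40% of $L$ against splitting. A large enough constant overlap retains 99%.

## 5 Related Work

**Certified defenses:** Cohen et al. [2] proved the tight certificate for Gaussian smoothing. Lee et al. [3] and Jia et al. [1] treated discrete noise. Later work adapts the noise to sparse graphs [4], replaces it by deterministic graph division [5], or uses more information about the base function [6]. These results certify labels. Certificates for structured outputs cover many labels at once [7, 8] or bound how far the output moves in a metric [9]. They do not give consistent communities with a guarantee for each victim set. Robust recovery results such as [10] do output communities, but assume a stochastic block model. Głuch and Urbanke [11] build robust classifiers from random partitions of the input space. Their approach keeps nearby inputs in one cell, whereas we let the attacker reach many cells.

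**Techniques that we borrow:** The rule defining $c$ is the exponential race of correlated sampling [12]. It is also the exponential start time clustering of Miller, Peng and Xu [13], applied to the cube. Miller et al. [14, Lemma 2.2] bound the number of clusters that meet a ball, which here gives an expectation of at most $q_1^{-2l}$. Our Lemma 2 is a weighted version that halves the exponent at the cost of a logarithmic factor.

Hypercontractivity of Markov operators and its link to relative entropy go back to Ahlswede and Gács [15]. Our Lemma 3 is an explicit instance. Its Hölder step is a Rényi divergence bound, as used for smoothing in [16]. The arrangement in rows and columns is the amplification of locality-sensitive hashing [17]. The proof of Theorem 3(a) uses the standard ball-growing argument and the bounded-range property of exponential weights [18].

## 6 Discussion and Limitations

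The methods of Theorems 1 and 2 use exponential time and exponentially long seeds, and Proposition 2 evaluates $g_{\Gamma_0}$ exactly. Only Algorithm 1 is efficient. We do not know whether constant overlap is possible in polynomial time.

Our comparisons are asymptotic, and we ran no experiments. With the 10,000 samples used in [1], $h$ is at most about 7. The lower-order terms then dominate our splitting bounds.

Theorem 3 uses large victim sets. Whether partitions can do better on pairs alone remains open.

Some upper bound on $h$ is necessary in Theorem 3(a). To see this, join two nodes when the noise separates them with probability below $1/(2m)$, and output the connected components. By a union bound over a spanning tree, each component stays together with probability above $1/2$. So this method certifies size $L$ against merging. It certifies size $l$ against splitting when $\Phi_l(a)<1/(2m)$, which by Lemma 1 allows $l=(1-o(1))L$ once $h\gg\ln m$.

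## 7 Conclusion

The certificate of randomized smoothing can be carried from individual votes to explicit communities. Constant overlap preserves almost all of it. On large graphs, disjoint communities preserve all of it against merging and, asymptotically, exactly the fraction $2\beta-1$ against splitting.

## A Three Lemmas

We use two facts from [19]. First, a variable $Z$ with values in an interval of length $b$ satisfies $\mathbb Ee^{t(Z-\mathbb EZ)}\le e^{t^2b^2/8}$. Second, a sum of $l$ independent such variables deviates from its mean by at least $u$, in a given direction, with probability at most $e^{-2u^2/(lb^2)}$. The second bound also holds for sampling without replacement.

**Lemma 1.** *For $0<t\le1/2$, we have $\Phi_l(a)<t$ whenever $0\le l\le h/\kappa-O\big(\sqrt{h\ln(1/t)}+\ln(1/t)\big)$. Moreover, $L=h/\kappa+O(\sqrt h)$.*

*Proof.* The case $l=0$ follows from $\Phi_0(a)=a$, so let $l\ge1$. The log-likelihood ratio of $Y$ to $X$ is $\Lambda(z)=\theta(2\|z\|_0-l)$, and $\mathbb E\Lambda(Y)=\kappa l$. Splitting according to whether $\Lambda\le\kappa l+u$ gives

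$$\Phi_l(a)\le ae^{\kappa l+u}+e^{-u^2/(2\theta^2l)}.$$

Take $u=\theta\sqrt{2l\ln(3/t)}$. Both terms are at most $t/3$ when $\kappa l+u\le h-\ln(3/t)$. This proves the first claim and the lower bound on $L$.

Now take $u=\theta\sqrt{2l\ln2}$, and suppose $\kappa l-u\ge h$. The event $\Lambda\ge\kappa l-u$ has probability at most $a$ under $X$ and at least $1/2$ under $Y$. Hence $l>L$, which gives the upper bound. ∎

The next lemma controls the codewords that an attacker can reach.

**Lemma 2.** *Let $W=\{c(x\oplus\delta):\|\delta\|_0\le l\}$ and $M=1+l\ln(n+1)$. For every $w$,*

$$\Pr(w\in W)\le M\,q_1^{-l}\,\nu_x(w).$$

*Proof.* Let $x'$ range over the at most $(n+1)^l$ graphs within distance $l$ of $x$. Define

$$T(x')=\min_{v}\frac{E_v}{\nu_{x'}(v)},\qquad U=\max_{x'}\ \nu_{x'}(w)\min_{v\ne w}\frac{E_v}{\nu_{x'}(v)}.$$

Ties have probability zero, so $w\in W$ exactly when $E_w<U$. The variable $U$ is independent of $E_w$. For fixed $u\ge0$, both $\Pr(E_w<u)$ and $\mathbb E\min(E_w,u)$ equal $1-e^{-u}$. Therefore

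$$\Pr(w\in W)=\mathbb E\min(E_w,U)=\mathbb E\max_{x'}\nu_{x'}(w)T(x')\le q_1^{-l}\nu_x(w)\,\mathbb E\max_{x'}T(x').$$

Each $T(x')$ is exponential with rate $\sum_v\nu_{x'}(v)=1$. A union bound gives

$$\mathbb E\max_{x'}T(x')\le\int_0^\infty\min\{1,(n+1)^le^{-t}\}\,dt=M.\qquad∎$$

The last lemma shows that very few codewords make a rare event likely in the second stage.

**Lemma 3.** *For $F\subseteq\{0,1\}^n$, let $p_F(w)=\Pr(w\oplus\xi_{11}\in F)$. Then*

$$\sum_w\nu_x(w)\,p_F(w)^s\le\mu_x(F)^{\sqrt s}.$$

*Proof.* Put $r=\sqrt s\ge2$. For $\psi:\{0,1\}\to[0,\infty)$, define $K\psi(b)=(1-q_2)\psi(b)+q_2\psi(1-b)$. We first prove

$$\|K\psi\|_{L^s(\mathrm{Bernoulli}(q_1))}\le\|\psi\|_{L^r(\mathrm{Bernoulli}(q))}. \tag{5}$$

Normalize the right side to 1. Let $\bar\psi=\beta\psi(0)+q\psi(1)$ and $\Delta=\psi(1)-\psi(0)$. Since $r\ge2$, we have $\bar\psi^2+\beta q\Delta^2=\|\psi\|_2^2\le1$. Thus

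$$\bar\psi\le1,\qquad \bar\psi^s\le1-\beta q\Delta^2,\qquad|\Delta|\le(\beta q)^{-1/2}.$$

Hölder's inequality and then Hoeffding's lemma give

$$q\psi(0)+\beta\psi(1)\le\Big(\beta e^{\frac\theta{r-1}}+qe^{-\frac\theta{r-1}}\Big)^{\frac{r-1}r}\le\exp\Big(\frac\kappa r+\frac{\theta^2}{2r(r-1)}\Big)\le H,$$

where $H=\exp(\kappa/r+\theta^2/r^2)\ge1$. By the choice of $q_1$, we have $s^2H^sq_1=\beta q$.

The two values of $K\psi$ are

$$K\psi(0)=\bar\psi-(q-q_2)\Delta,\qquad K\psi(1)=q\psi(0)+\beta\psi(1)+(q-q_2)\Delta .$$

Here $q-q_2=q_1(1-2q_2)\in[0,q_1]$, so $|(q-q_2)\Delta|\le s^{-2}$. Both values therefore lie in $[0,H(1+s^{-2})]$. On this interval the second derivative of $t\mapsto t^s$ is at most $2s^2H^s$.

Under Bernoulli$(q_1)$, the function $K\psi$ has mean $\bar\psi$ and variance at most $q_1\Delta^2$. Taylor's theorem at $\bar\psi$ yields

$$\mathbb E(K\psi)^s\le\bar\psi^s+s^2H^sq_1\Delta^2\le1.$$

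This proves (5).

We extend (5) to $n$ bits by induction. Let $K'$ be the operator on the last $n-1$ bits. Write $(z_1,z')$ for the input variables and $(w_1,w')$ for the output variables. Then

$$\|(K\otimes K')\psi\|_s\le\big\|\,\|K'\psi\|_{L^r(z_1)}\big\|_{L^s(w')}\le\big\|\,\|K'\psi\|_{L^s(w')}\big\|_{L^r(z_1)}\le\|\psi\|_r .$$

The three steps use (5), Minkowski's inequality with $s\ge r$, and the induction hypothesis. Take $\psi(e)=\mathbb I(x\oplus e\in F)$ and raise both sides to the power $s$. ∎

## B Proof of Theorem 1

The bounds on overlap and calls follow from the definition. Let $F=\{z:f_\Gamma(z)\ne y\}$, so that $\mu_x(F)\le a$. The output of $G_s$ depends on the input graph only through its codeword.

Fix a codeword $w$, and call the entry $(i,j)$ *bad* if $w\oplus\xi_{ij}\in F$. The entries are bad independently, each with probability $p_F(w)$.

- If $y=1$, the answer for $\Gamma$ is wrong only when every row has a bad entry. This has probability at most $(s\,p_F(w))^s$.
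- If $y=0$, the answer is wrong only when some row is entirely bad. This has probability at most $s\,p_F(w)^s$.

The set $W$ is independent of the vectors $\xi_{ij}$. By Lemmas 2 and 3, the probability in (3) is at most

$$\sum_w\Pr(w\in W)\,s^sp_F(w)^s\le M\,s^s\,q_1^{-l}\,a^{\sqrt s}.$$

Taking logarithms and dividing by $\sqrt s$ shows that the right side is at most $\alpha$ exactly when (4) holds.

Finally, assume $h\ge s+\ln\frac{\ln(n+1)}\alpha$. For $l\le h/\kappa$ we have $\ln(M/\alpha)=O(h)$. We also have $\sqrt s\ln s\le h\ln s/\sqrt s$. So (4) holds for all $0\le l\le(1-O(\ln s/\sqrt s))h/\kappa$. Since $h\ge s$, Lemma 1 gives $L=(1+O(1/\sqrt s))h/\kappa$, which completes the proof. ∎

## C Proof of Theorem 2

On input $x'$, each $z$ is selected independently with probability $1-e^{-\tau\mu_{x'}(z)}$. The expected number of calls is therefore at most $\tau$.

**Merging:** Let $y=0$, and let $x'$ be within distance $L$ of $x$. By (2), the graphs on which $\mathcal A$ splits $\Gamma$ have $\mu_{x'}$-measure above $1/2$. None of them is selected with probability at most $e^{-\tau/2}=\alpha(n+1)^{-L}$. If one is selected, then $P_\tau(x')$ splits $\Gamma$. A union bound over $x'$ proves the claim.

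**Splitting:** Let $y=1$, and let $F$ be the set of graphs on which $\mathcal A$ splits $\Gamma$. Every $x'$ within distance $l$ of $x$ satisfies $\mu_{x'}\le e^{\theta l}\mu_x$ pointwise. An attack can thus succeed only if some $z\in F$ has $E_z\le\tau e^{\theta l}\mu_x(z)$. This has probability at most $\tau e^{\theta l}a\le\alpha$.

Under the asymptotic assumption, $\ln(\tau/\alpha)=o(h)$. Since $h/\theta=(2\beta-1)h/\kappa$, the last claim follows from Lemma 1. ∎

## D Proof of Theorem 3

Throughout, $o(1)$ tends to zero as $C\to\infty$, uniformly over the allowed $h$ and $m$. We write $d$ for Hamming distance.

**The base algorithm:** Let $k=\lfloor\log_2(m-1)\rfloor$, so that $h=o(k)$, and let $Q=\{0,1\}^k$. Choose distinct nodes $u$ and $v_z$ for $z\in Q$. The algorithm $\mathcal A$ reads the first $k$ entries $z$ of its input and returns the two communities $\{v_z\}$ and $V\setminus\{v_z\}$.

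We identify $Q$ with the graphs whose other entries are zero, and regard $\mu_x$ as a law on $Q$. For $R\subseteq Q$, put

$$\Gamma(R)=\{u\}\cup\{v_z:z\in R\}.$$

Under noise at $x$, the set $\Gamma(R)$ is split with probability $\mu_x(R)$.

Let $\rho=qk+\sqrt{hk}=(q+o(1))k$, and let $S_x=\{z\in Q:d(z,x)\le\rho\}$. Hoeffding's inequality gives $\mu_x(S_x)\ge1-a$. So $\Gamma(S_x)$ satisfies (1) with $y=0$, and the merging guarantee gives

$$\Pr\big(G(x)[\Gamma(S_x)]=0\big)\ge3/4\qquad\text{for all }x\in Q. \tag{6}$$

### Part (a)

Suppose the claim fails. A certificate implies all smaller ones, so we may take $l=\lceil(1+\eta)h/\theta\rceil=o(k)$. We will construct distributions that stay close to their input but change too slowly for that to be possible.

**Step 1: short lists.** If $G(x)$ splits $\Gamma(S_x)$, let the *label* of $x$ be the first $z\in S_x$ for which $v_z$ is separated from $u$. Otherwise $x$ has no label. Let $\mathcal L(x)$ be the set of labels of the points of $Q$ within distance $l$ of $x$.

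Fix $x$. Independently of the seed, put each $z\in Q$ into a random set $R$ independently with probability $a/20$. By Markov's inequality, $\mu_x(R)\le a$ with probability at least $19/20$. For such $R$, the splitting guarantee applies to $\Gamma(R)$. If $R$ meets $\mathcal L(x)$, then some perturbation of size at most $l$ splits $\Gamma(R)$. Hence

$$\Pr\big(R\cap\mathcal L(x)\ne\emptyset\big)\le\tfrac14+\tfrac1{20}=0.3 .$$

A list of more than $40/a$ labels meets $R$ with probability at least $1-e^{-2}$. Therefore $\Pr(|\mathcal L(x)|>40/a)\le0.35$.

Call $x$ *good* if it has a label and $|\mathcal L(x)|\le40/a$. By (6), each $x$ is good with probability at least $0.4$. Fix a seed for which the set $U_0$ of good points has size at least $0.4\cdot2^k$.

**Step 2: a region with small boundary.** Let $J=\lceil\sqrt l\rceil$, and let $U_j$ be the set of points within distance $j$ of $U_0$. For some $j<J$ we have $|U_{j+1}\setminus U_j|\le2^k/J$. Set $U=U_j$.

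Let $d_z(x)$ be the distance from $x$ to the nearest point with label $z$, or $\infty$ if there is none. Every $x\in U$ is within distance $J$ of a good point. This has two consequences:

- Some $z$ has $d_z(x)\le J$.
- At most $40/a$ labels have $d_z(x)\le l-J$.

**Step 3: slowly changing distributions.** Put $\theta'=\theta/(1+\eta/2)$. For $x\in U$, define a probability distribution on labels by

$$\pi_x(z)\ \propto\ e^{-\theta'd_z(x)}\,\mathbb I\big(d_z(x)\le l-J\big).$$

For large $C$ we have $J\le l-J$, so the normalizing sum is at least $e^{-\theta'J}$.

Let $x,x'\in U$ be adjacent, and let $Z$ be the intersection of the supports of $\pi_x$ and $\pi_{x'}$. Each finite $d_z$ changes by at most 1 between $x$ and $x'$. So a label in the support of $\pi_x$ but outside $Z$ has $d_z(x)=l-J$. By Step 2,

$$\pi_x(Z^c)\le\zeta:=40\,e^{h-\theta'(l-2J)}=o(1).$$

The same bound holds for $\pi_{x'}$.

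On $Z$, the unnormalized weights at $x$ and $x'$ differ by factors in $[e^{-\theta'},e^{\theta'}]$. After conditioning on $Z$, the odds of any event therefore differ by a factor of at most $e^{2\theta'}$. Two probabilities whose odds are so related differ by at most $\tanh(\theta'/2)$. Thus

$$\mathrm{TV}(\pi_x,\pi_{x'})\le\tanh(\theta'/2)+2\zeta. \tag{7}$$

**Step 4: the contradiction.** Let $\chi_i(x)=\mathbb E_{z\sim\pi_x}(-1)^{x_i+z_i}$, and let $\bar\chi$ be its average over $x\in U$ and $1\le i\le k$. Every $z$ in the support of $\pi_x$ has $d(z,x)\le\rho+l$. Hence

$$\bar\chi\ge1-\frac{2(\rho+l)}k=2\beta-1-o(1)=\tanh(\theta/2)-o(1).$$

On the other hand, suppose $x$ and $x'=x\oplus e_i$ both lie in $U$, where $e_i$ is the $i$th unit vector. Then

$$\chi_i(x)+\chi_i(x')=\sum_z\big(\pi_x(z)-\pi_{x'}(z)\big)(-1)^{x_i+z_i}\le2\,\mathrm{TV}(\pi_x,\pi_{x'}).$$

The pairs $(x,i)$ with $x\in U$ and $x\oplus e_i\notin U$ number at most $k2^k/J$. They form a fraction at most $2.5/J$ of all pairs, and each has $\chi_i(x)\le1$. With (7), this gives

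$$\bar\chi\le\tanh(\theta'/2)+o(1).$$

Since $\theta'<\theta$ are constants, the two bounds on $\bar\chi$ contradict each other for large $C$. ∎

### Part (b)

Suppose the method has overlap at most $s$ and certifies $l=\lceil(1+\eta)h/\kappa\rceil$. For large $C$ we have $l\le k$. The binary relative entropy $D(t\,\|\,\beta)$ decreases from $\kappa$ to 0 as $t$ goes from $q$ to $\beta$. Choose $t\in(q,\beta)$ with $D(t\,\|\,\beta)=\kappa/(1+\eta)$.

For $\delta\in Q$ of weight $l$, let $R_\delta=\{z:\langle z,\delta\rangle\le tl\}$. Under $\mu_\delta$, the inner product is Binomial$(l,\beta)$. The Chernoff bound gives

$$\mu_\delta(R_\delta)\le e^{-lD(t\|\beta)}\le a.$$

So $\Gamma(R_\delta)$ satisfies (1) at the graph $\delta$ with $y=1$. The empty graph $0$ is at distance $l$ from $\delta$. By the splitting guarantee and (6), the event

$$G(0)[\Gamma(R_\delta)]=1\quad\text{and}\quad G(0)[\Gamma(S_0)]=0 \tag{8}$$

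has probability at least $1/2$ for every $\delta$.

Now fix a seed with $G(0)[\Gamma(S_0)]=0$. Each community containing $u$ omits some $v_z$ with $z\in S_0$. Choose one such $z$ for each of these communities, giving at most $s$ vectors. Event (8) requires one of the chosen vectors to lie outside $R_\delta$.

Take $\delta$ uniformly at random among vectors of weight $l$. For $z\in S_0$, the variable $\langle z,\delta\rangle$ is hypergeometric. Its mean is at most $l\rho/k$, which is at most $l(q+t)/2$ for large $C$. So it exceeds $tl$ with probability at most $e^{-l(t-q)^2/2}$.

Averaging over the seed gives $s\,e^{-l(t-q)^2/2}\ge1/2$. For large $C$, this forces $s>e^{h/C}$. ∎

## E Proofs of Propositions 1–3

**Proposition 1.** Fix a node $u$. Go through the graphs $z$ one at a time. Assign each to the node of $V\setminus\{u\}$ that has so far received the least $\mu_x$-mass. Every node ends with mass at most $\frac1{m-1}+\beta^n$, which is at most $2/m$ for large $m$. Let $\mathcal A(z)$ isolate the node assigned to $z$ and keep all other nodes together.

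The set $V$ is always split, so every community of $\mathcal C$ omits some node. Suppose at most $am/2$ communities contain $u$. Let $\Gamma$ consist of $u$ and one omitted node from each of them. Then $\mathcal A$ splits $\Gamma$ with probability at most $a$, yet $\mathcal C[\Gamma]=0$. This is a contradiction. ∎

**Proposition 2.** Note that $\Gamma\subseteq\Gamma'$ implies $g_\Gamma\ge g_{\Gamma'}$. Modify the output on input $x'$ as follows.

- If $g_{\Gamma_0}(x')=1$, add $\Gamma_0$ as a community. Only the answers for subsets $\Gamma$ of $\Gamma_0$ can change, and they become $1=g_\Gamma(x')$.
- If $g_{\Gamma_0}(x')=0$, replace each community $B\supseteq\Gamma_0$ by the sets $B\setminus\{v\}$ for $v\in\Gamma_0$. Only the answers for supersets $\Gamma$ of $\Gamma_0$ can change, and they become $0=g_\Gamma(x')$.

Within distance $L$ of a graph satisfying (1), we have $g_\Gamma(x')=y$. So no correct answer there is changed. The bound on the overlap follows from the two rules. ∎

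**Proposition 3.** The bounds on overlap, calls and time follow from the algorithm. Apply the row argument of Appendix B to each perturbed graph separately, using (2).

For merging at size $L$, the failure probability is at most

$$(n+1)^L\,s\,\Phi_L(a)^{2s}\le(n+1)^L\,s\,4^{-s}\le\alpha .$$

For splitting, suppose $\Phi_l(a)<1/(4s)$. Then $l\le L$, and the failure probability is at most

$$(n+1)^l\big(2s\,\Phi_l(a)\big)^s\le(n+1)^L\,2^{-s}\le\alpha .$$

Lemma 1 with $t=1/(4s)$ gives the stated size. ∎
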